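\documentclass{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\cA}{\mathcal{A}}
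\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cut}[1]{\|#1\|_{\square}}
\DeclareMathOperator{\den}{den}

\title{Exclusive Communities and Sparsity: An Exponential Separation Between Lorentz and Standard Graph Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study when graph decoders based on the Lorentz inner product, as in PieClam, are more expressive than the standard decoders based on inner products or distances. The answer depends on sparsity. For dense graphs, the Lorentz inner product gives no advantage in the worst case: every graph is within cut distance $\epsilon$ of a unit ball graph of dimension $O(\epsilon^{-2})$, and this rate is optimal for both types of decoders. For sparse graphs, where the cut error is measured relative to the number of edges, the advantage is exponential. A logistic Lorentz decoder approximates every graph of $N$ nodes with $O(\epsilon^{-2}\log N)$ communities. In contrast, we construct graphs that are represented exactly with twelve inclusive and twelve exclusive communities, but for which every inner product, Euclidean distance or hyperbolic distance decoder needs $N^{\Omega(1)}$ dimensions to reach a fixed constant error. The lower bound allows any monotone link function, infinite precision and random encoders. It rests on a new inequality in Euclidean space: if a constant fraction of the inner products between two sets exceed a threshold, then so does a fraction of the inner products within one of the sets that is inverse polynomial in the dimension.
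\end{abstract}

\section{Introduction}

A graph autoencoder places the nodes of a graph in a code space, and recovers the probability of each edge from a score computed on a pair of points. The most common scores are the Euclidean inner product \cite{kipf}, the Euclidean distance \cite{hoff02} and the hyperbolic distance \cite{krioukov,nickel}. With these scores, nodes that have many common neighbors tend to be connected. This is widely regarded as an obstacle to modeling heterophily, and has motivated decoders based on indefinite inner products \cite{hoff07,kim,peysakhovich,chanpuriya23}.

Zilberg and Levie \cite{pieclam} turned this comparison into a question about universal approximation. Their model, PieClam, scores a pair of nodes by the Lorentz inner product of their affiliations with \emph{inclusive} and \emph{exclusive} communities. They proved that a number of communities depending only on the error tolerance suffices to approximate any graph in a variant of the cut metric, and argued that this makes their decoder far more expressive than decoders based on inner products or distances. Two questions remain. First, their impossibility result concerns one decoder, BigClam \cite{bigclam}, and its proof uses the linearity of the log probability of a non-edge in the inner product. It does not apply to an inner product or a distance followed by a sigmoid. Second, their error is normalized by the number of pairs of nodes, so the empty graph approximates every sparse graph. They leave the sparse case to future work.

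\paragraph{Our Contribution.}
We show that the two questions are tied together: exclusive communities give a large worst-case advantage, but only because of sparse graphs. Table~\ref{tab} summarizes the results.

With the dense normalization, standard decoders are universal, and need the same dimension as Lorentz decoders up to a constant factor (Theorem~\ref{thm:dense}). With the sparse normalization, a Lorentz decoder needs only logarithmically many communities, with no assumption on the graph (Theorem~\ref{thm:sparse}). Our main result, Theorem~\ref{thm:main}, is that no standard decoder can do the same. There are graphs of constant Lorentz dimension on which all standard decoders need dimension $N^{\Omega(1)}$, already for a constant error.

The earlier separations that we know of either require exact reconstruction \cite{fiduccia,bilu,lee} or rely on a particular link function, typically a linear or truncated linear one \cite{pieclam,peysakhovich,seshadhri}. Their usual example is the complete bipartite graph, which by Theorem~\ref{thm:dense} stops being an obstacle once a small error and a nonlinear link are both allowed. Our proof has two parts. The first is a robust form of the triangle inequality for dot product graphs, with a polynomial dependence on the dimension (Theorem~\ref{thm:triangle}). The second is a sparse graph, defined over the integers of a number field, in which this inequality can be applied many times to the same edges, creating new false edges each time.

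All proofs are in Appendix~\ref{app:proofs}. Appendix~\ref{app:related} discusses related work and the origins of the techniques.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Decoder & Cut error $\epsilon$ & Cut error $\epsilon_0\rho$\\
\hline
Lorentz & $\Theta(\epsilon^{-2})$ & $O(\log N)$\\
Inner product, Euclidean distance, hyperbolic distance & $\Theta(\epsilon^{-2})$ & $N^{\Omega(1)}$\\
\hline
\end{tabular}
\caption{Worst-case dimension of the code space. Here, $\rho$ is the edge density of the graph and $\epsilon_0$ is a small absolute constant.}
\label{tab}
\end{table}

\section{Standard and Lorentz Decoders}

\subsection{Notations}

We mostly follow the notations of \cite{pieclam}. Graphs are simple and undirected, have at least one edge, and are identified with their adjacency matrices $\bA=\{a_{n,m}\}\in\{0,1\}^{N\times N}$. An ordered pair of nodes is a \emph{dyad}, and a product $\cU\times\cV$ of two node sets is a \emph{rectangle}. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, $\mathbf{1}_{\cU}$ for an indicator vector, and $\log$ for the natural logarithm.

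\subsection{Scores and Links}

A \emph{link} is any non-decreasing function $\phi:\R\to[0,1]$. It is \emph{saturating} if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. Examples are the threshold functions, the logistic function $\sigma(t)=1/(1+e^{-t})$, and the Bernoulli-Poisson link $1-e^{-\max(t,0)}$. Given symmetric scores $w_{n,m}$ and a link $\phi$, the \emph{decoded graph} $\bP$ has entries $p_{n,m}=\phi(w_{n,m})$ for $n\neq m$, and $p_{n,n}=0$.

\begin{definition}
\label{def:standard}
A \emph{standard decoded graph of dimension $D$} is a graph decoded, with any link, from one of the following scores.
\begin{itemize}
\item \textbf{Inner product:} $w_{n,m}=\bz_n^\top\bz_m+b_n+b_m$, where $\bz_n\in\R^D$ and $b_n\in\R$.
\item \textbf{Euclidean distance:} $w_{n,m}=-\|\bz_n-\bz_m\|$, where $\bz_n\in\R^D$.
\item \textbf{Hyperbolic distance:} $w_{n,m}=-{\rm dist}(\bz_n,\bz_m)$, where the points $\bz_n$ lie in the hyperbolic space of dimension $D$.
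\end{itemize}
\end{definition}

This class contains BigClam and the decoders of \cite{kipf,hoff02,krioukov,nickel} without covariates.

\begin{definition}
A \emph{Lorentz decoded graph with $C$ inclusive and $C$ exclusive communities} is a graph decoded from the scores
\[
w_{n,m}=\bff_n^\top\bL\bff_m=\mathbf{t}_n^\top\mathbf{t}_m-\mathbf{s}_n^\top\mathbf{s}_m,
\]
where $\bff_n=(\mathbf{t}_n,\mathbf{s}_n)\in\R^{C}\times\R^C$ and $\bL={\rm diag}(1,\ldots,1,-1,\ldots,-1)$.
\end{definition}

PieClam obtains valid probabilities by restricting the features to a cone on which the scores are non-negative. Here the link is defined on all of $\R$, so no cone is needed, and the two families of decoders differ only in their scores.

\subsection{Cut Error for Dense and Sparse Graphs}

The \emph{cut norm} of $\mathbf{X}\in\R^{N\times N}$ is
\[
\cut{\mathbf{X}}=\frac{1}{N^2}\max_{\cU,\cV\subset[N]}\Big|\sum_{n\in\cU}\sum_{m\in\cV}x_{n,m}\Big|.
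\]
The \emph{density} of a graph is $\rho=\cut{\bA}=N^{-2}\sum_{n,m}a_{n,m}$. We call $\cut{\bP-\bA}$ the \emph{cut error} of $\bP$, and $\cut{\bP-\bA}/\rho$ its \emph{relative cut error}. The latter is the normalization of \cite{icg}, which \cite{pieclam} suggests for sparse graphs. The empty graph has relative cut error $1$.

\begin{remark}
\label{rem:log}
The log cut distance of \cite{pieclam} is the infimum over $0<d\leq1$ of
\[
d+\cut{\log(1-\bP)-\log(1-(1-d)\bA)},
\]
with entrywise logarithms. Fix $d<1$, and suppose that $\phi$ is bounded by $1-d$, the probability assigned to the true edges. Then $\psi=\log(1-\phi)/\log d$ is a link, and every link arises in this way. The second term above equals $\log(1/d)$ times the cut error of the graph decoded with $\psi$. Hence, for such bounded links, our results translate directly to this term of the log cut distance.
\end{remark}

\section{Universality on Dense and Sparse Graphs}

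\subsection{Standard Decoders Are Universal on Dense Graphs}

Our first result shows that, in cut error, exclusive communities do not improve the worst-case dimension.

\begin{theorem}
\label{thm:dense}
There are absolute constants $c_1,c_2>0$ such that the following holds.
\begin{enumerate}
\item For every $0<\epsilon<1$ and every graph $\bA$, there are unit vectors $\bz_1,\ldots,\bz_N\in\R^D$ with $D\leq c_1/\epsilon^2$, no two of them orthogonal, such that the graph $\mathbf{H}$ that connects $n\neq m$ when $\bz_n^\top\bz_m>0$ satisfies $\cut{\mathbf{H}-\bA}\leq\epsilon$.
\item For every small enough $\epsilon>0$, there is a graph for which cut error at most $\epsilon$ requires $D\geq c_2/\epsilon^2$ from any standard decoded graph, and $C\geq c_2/\epsilon^2$ from any Lorentz decoded graph.
\end{enumerate}
\end{theorem}

The graph $\mathbf{H}$ connects the points at distance less than $\sqrt2$, so it is a unit ball graph. Placing the points on a sphere in hyperbolic space shows that $\mathbf{H}$ is also decoded by a threshold on the hyperbolic distance. Moreover, for any saturating link, the graph decoded from the scores $\lambda\bz_n^\top\bz_m$ tends to $\mathbf{H}$ as $\lambda\to\infty$. In particular, the decoder $\sigma(\bz_n^\top\bz_m)$ of \cite{kipf} is universal at the optimal rate.

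\subsection{Lorentz Decoders Are Universal on Sparse Graphs}

For relative cut error $\epsilon$, Theorem~\ref{thm:dense} gives the dimension $O(\epsilon^{-2}\rho^{-2})$. With exclusive communities, the dependence on the density becomes logarithmic.

\begin{theorem}
\label{thm:sparse}
For every $0<\epsilon\leq1$ and every graph $\bA$ of density $\rho$, there is a Lorentz decoded graph $\bP$, with the logistic link and with
\[
C\leq 1+\frac{8\log(e/\rho)}{\epsilon^2},
\]
such that $\cut{\bP-\bA}\leq\epsilon\rho$. In particular, $C=O(\epsilon^{-2}\log N)$.
\end{theorem}

The proof is a boosting argument of a standard type \cite{ttv,hardt}, in which communities are added greedily to increase the log likelihood.

\subsection{Standard Decoders Need Polynomial Dimension on Sparse Graphs}

We now state the main result.

\begin{theorem}
\label{thm:main}
There are absolute constants $\epsilon_0,c>0$, and bipartite graphs $\bA$ with arbitrarily many nodes $N$, with the following two properties.
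\begin{enumerate}
\item There are features with $C=12$ such that $\bff_n^\top\bL\bff_m$ is positive on the edges and negative on all other dyads. Hence, with any saturating link, twelve inclusive and twelve exclusive communities give an arbitrarily small relative cut error.
\item Every standard decoded graph $\bP$ of dimension $D$ with $\cut{\bP-\bA}\leq\epsilon_0\rho$ has
\[
D\geq N^{c}.
\]
The same bound holds if $\bP$ is a random standard decoded graph of dimension $D$, and only $\cut{\E\bP-\bA}\leq\epsilon_0\rho$ is assumed.
\end{enumerate}
\end{theorem}

There is no restriction on the norms or the precision of the features, and the link may depend on the graph. The last statement covers variational encoders, and mixtures of any number of standard models.

\subsection{A Robust Triangle Inequality}

The dyads to which a standard decoder gives probability more than $1/2$ always form a \emph{dot product graph}: after a change of coordinates that adds at most two dimensions, they are the dyads with $\bz_n^\top\bz_m>1$ (Lemma~\ref{lem:dot}). For such a graph and non-empty node sets $\cU,\cV$, denote
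\[
\den(\cU,\cV)=\frac{|\{(n,m)\in\cU\times\cV \mid \bz_n^\top\bz_m>1\}|}{|\cU||\cV|},
\]
where dyads with $n=m$ are included. The next theorem quantifies the tendency of standard decoders to close triangles.

\begin{theorem}
\label{thm:triangle}
For every $0<\beta\leq1$ there is $\kappa>0$ such that the following holds. Let $D\geq2$, and let $\cS,\cT$ be disjoint non-empty finite sets of nodes with vectors $\bz_n\in\R^D$. If $\den(\cS,\cT)\geq\beta$, then
\[
\max\big\{\den(\cS,\cS),\,\den(\cT,\cT)\big\}\geq D^{-\kappa}.
\]
\end{theorem}

The dependence on $D$ has the right form, since the proof of Theorem~\ref{thm:dense}, applied to a large complete bipartite graph, makes both sides polynomially sparse in $D$. Comparing the mean vectors of the two sides, as is done for BigClam in \cite{pieclam}, cannot prove the theorem. A small fraction of very large or very negative inner products can determine the means, and the link hides their magnitude.

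Our proof goes as follows. If both sides are nearly empty, then their inner products are essentially bounded from above. A moment inequality then shows that the edges between $\cS$ and $\cT$ are explained by a bounded number of directions. We restrict to one direction and apply a Lorentz boost along it, which preserves the graph and makes the vectors longer. After $O(\log D)$ such steps, each keeping a constant fraction of the nodes, the vectors are too long to be nearly independent in the graph.

Theorem~\ref{thm:triangle} says that each biclique decoded by a standard model comes with a $D^{-\kappa}$ proportion of false edges inside its sides. For one biclique this is negligible. The graphs of Theorem~\ref{thm:main} have $N^{\Omega(1)}$ different partitions of their edges into large bicliques, and no two of these bicliques share a pair of nodes within a side. Thus, the same true edges are used $N^{\Omega(1)}$ times, while the false edges add up. The graphs also have a rigidity property: any matrix of probabilities with small relative cut error must contain most of the true edges. So the decoder cannot avoid the bicliques by approximating a different graph with the same cuts.

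\begin{remark}
For every bipartite graph, two exclusive communities suffice to remove the obstruction. Apply Theorem~\ref{thm:sparse} with $\epsilon/3$, and factor the block of scores between the two sides $\cX,\cY$ using $2C$ inclusive communities. Then add the exclusive communities $\lambda\mathbf{1}_{\cX}$ and $\lambda\mathbf{1}_{\cY}$. For large $\lambda$, the relative cut error is at most $\epsilon$.
\end{remark}

\section{Conclusion}

We compared Lorentz decoders with inner product and distance decoders under arbitrary monotone links. On dense graphs, all of them are universal at the same optimal rate. On sparse graphs, a logarithmic number of inclusive and exclusive communities always suffices, while standard decoders can require polynomial dimension, even when a constant number of communities represents the graph exactly. This establishes the advantage proposed in \cite{pieclam}, and identifies sparsity as its source.

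One limitation is that the constants $\epsilon_0$ and $c$ in our proof are very small, so Theorem~\ref{thm:main} is an asymptotic statement about worst-case graphs. Another is that our upper bounds use links defined on the whole real line, and do not place the features in a cone of non-negativity. We also do not know whether the logarithm in Theorem~\ref{thm:sparse} is necessary.

\appendix

\begin{center}
{\huge \textbf{Appendix}}
\end{center}

\section{Proofs}
\label{app:proofs}

\subsection{Standard Decoders as Dot Product Graphs}

\begin{lemma}
\label{lem:dot}
For every standard decoded graph $\bP$ of dimension $D$, there are vectors $\tilde\bz_n\in\R^{D+2}$ such that, for $n\neq m$, we have $p_{n,m}>1/2$ if and only if $\tilde\bz_n^\top\tilde\bz_m>1$.
\end{lemma}

\begin{proof}
The link is monotone and there are finitely many dyads, so $p_{n,m}>1/2$ is equivalent to a strict threshold condition on the score.

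For the inner product score, absorb the threshold in the biases, so that the condition is $\bz_n^\top\bz_m+b_n+b_m>0$. Choose $\lambda>0$ with $\lambda^2>b_n$ for all $n$. Since
\[
b_n+b_m=\frac{b_nb_m}{\lambda^2}+\lambda^2-\Big(\lambda-\frac{b_n}{\lambda}\Big)\Big(\lambda-\frac{b_m}{\lambda}\Big),
\]
we can take $\tilde\bz_n=(\bz_n,b_n/\lambda,\lambda)/(\lambda-b_n/\lambda)$.

A threshold on the Euclidean distance is a threshold on the inner product score with $b_n=-\|\bz_n\|^2/2$.

In the hyperboloid model, a point is given by $\bz_n\in\R^D$, and $\cosh{\rm dist}(\bz_n,\bz_m)=h_nh_m-\bz_n^\top\bz_m$, where $h_n=(1+\|\bz_n\|^2)^{1/2}$. The condition is $h_nh_m-\bz_n^\top\bz_m<\tau$ for some $\tau>0$, so we take $\tilde\bz_n=(\bz_n,\sqrt\tau,0)/h_n$.
\end{proof}

\subsection{Proof of the Robust Triangle Inequality}

In this subsection we prove Theorem~\ref{thm:triangle}. We fix $D\geq2$ and the dot product graph on $\cS\cup\cT$, and call a dyad $(n,m)$ an edge if $\bz_n^\top\bz_m>1$, also when $n=m$. A \emph{representation} of a node set $\cW$ is any assignment of vectors in $\R^D$ to its nodes that gives the same edges in $\cW\times\cW$. Densities do not depend on the representation. We denote the vectors of the representation under discussion by $\bz_n$.

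The first lemma shows that a nearly empty set has few long vectors, and few vectors beyond any tangent hyperplane of the unit ball.

\begin{lemma}
\label{lem:few}
Suppose that $\den(\cW,\cW)\leq\theta^2/(4D)$, where $\theta>0$. In every representation of $\cW$, and for every unit vector $\bu$, each of the sets
\[
\{n\in\cW\mid\|\bz_n\|^2\geq4D\},\qquad\{n\in\cW\mid\bu^\top\bz_n>1\}
\]
has at most $\theta|\cW|$ nodes.
\end{lemma}

\begin{proof}
Let $\bx,\bx'$ be i.i.d.\ random unit vectors in $\R^D$, and let $Z=\bx^\top\bx'$. We have $\E Z=\|\E\bx\|^2\geq0$ and $\E|Z|\geq\E Z^2=\|\E\bx\bx^\top\|_{\rm F}^2\geq1/D$. Hence $\E\max(Z,0)\geq1/(2D)$, and since $Z\leq1$,
\begin{equation}
\label{eq:positive}
\Pr\Big(Z>\frac1{4D}\Big)\geq\frac1{4D}.
\end{equation}
Suppose that the first set is non-empty. Applying (\ref{eq:positive}) to the directions of its vectors shows that its internal density is at least $1/(4D)$. For the second set, apply (\ref{eq:positive}) to the directions of the components orthogonal to $\bu$, giving zero components an arbitrary direction. Two nodes of this set whose components have a non-negative inner product form an edge, so we get the same bound. If either set has $\theta'|\cW|$ nodes, then $\den(\cW,\cW)\geq(\theta')^2/(4D)$, and so $\theta'\leq\theta$.
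\end{proof}

The second lemma is a Lorentz boost, written in projective coordinates.

\begin{lemma}
\label{lem:boost}
Let $\bu$ be a unit vector, let $0\leq v<1$, and suppose that a representation of $\cW$ satisfies $\bu^\top\bz_n\leq1$ for all $n\in\cW$. Then there is a representation $\{\tilde\bz_n\}$ of $\cW$ such that
\[
\|\tilde\bz_n\|^2-1\geq\frac{\|\bz_n\|^2-1}{1-v^2}
\]
for every node with $\bu^\top\bz_n\geq v$ and $\|\bz_n\|\geq1$.
\end{lemma}

\begin{proof}
Let $t_n=\bu^\top\bz_n$, so that $1-vt_n>0$, and define
\[
\tilde\bz_n=\frac{(t_n-v)\bu+\sqrt{1-v^2}\,(\bz_n-t_n\bu)}{1-vt_n}.
\]
The identity $(t_n-v)(t_m-v)-(1-vt_n)(1-vt_m)=(1-v^2)(t_nt_m-1)$ gives
\[
\tilde\bz_n^\top\tilde\bz_m-1=\frac{(1-v^2)(\bz_n^\top\bz_m-1)}{(1-vt_n)(1-vt_m)}.
\]
So the edges are unchanged. For the inequality, take $m=n$ and use $1-vt_n\leq1-v^2$.
\end{proof}

The third lemma shows that inner products with a bounded high moment come essentially from a subspace of bounded dimension.

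\begin{lemma}
\label{lem:moment}
Let $\bx,\bx'$ be i.i.d.\ finitely supported random vectors, and let $j\geq1$ be an integer with $\E(\bx^\top\bx')^{2j}\leq4$. Let $\bSig=\E\bx\bx^\top$, and let $\bPi$ be the orthogonal projection onto the eigenspaces of $\bSig$ with eigenvalues greater than $1/j$. Then
\[
\|\bSig\|_{\rm F}\leq2,\qquad{\rm rank}\,\bPi\leq4j^2,\qquad\|(\bI-\bPi)\bSig\|_{\rm F}\leq15/\sqrt j.
\]
\end{lemma}

\begin{proof}
We have $\|\bSig\|_{\rm F}^2=\E(\bx^\top\bx')^2\leq4^{1/j}\leq4$, which gives the first two claims.

Work in an orthonormal eigenbasis of $\bSig$, with eigenvalues $\lambda_i=\E x_i^2$. Let $I=\{i\mid\lambda_i\leq1/j\}$ and $s=\sum_{i\in I}\lambda_i^2$. We need to show that $s\leq225/j$, so we may assume $s\geq8/j$. Below, $\alpha$ ranges over the multi-indices supported on $I$ with $|\alpha|=j$. By Jensen's inequality,
\[
s^j\leq\E\Big(\sum_{i\in I}\lambda_ix_i^2\Big)^j=\sum_\alpha\frac{j!}{\alpha!}\lambda^\alpha\,\E\bx^{2\alpha}.
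\]
The multinomial expansion of $\E(\bx^\top\bx')^{2j}$ is a sum of squares with positive coefficients. Keeping some of its terms gives
\[
\sum_\alpha\frac{(2j)!}{(2\alpha)!}\big(\E\bx^{2\alpha}\big)^2\leq4.
\]
By the Cauchy--Schwarz inequality and $(j!)^2\leq(2j)!$,
\[
s^{2j}\leq4\sum_\alpha\prod_{i\in I}\binom{2\alpha_i}{\alpha_i}\lambda_i^{2\alpha_i}.
\]
The last sum is the coefficient of $t^j$ in the power series $F(t)=\prod_{i\in I}(1-4\lambda_i^2t)^{-1/2}$, whose coefficients are non-negative. Take $t=j/s$. Then $4\lambda_i^2t\leq4/(js)\leq1/2$. Since $(1-y)^{-1/2}\leq e^y$ on $[0,1/2]$, we get $F(t)\leq e^{4j}$. Therefore $s^{2j}\leq4(e^4s/j)^j$, and $s\leq4e^4/j<225/j$.
\end{proof}

Given a representation, we call a rectangle $\cU'\times\cV'$ \emph{aligned} if there is a unit vector $\bu$ such that $\bu^\top\bz_n\leq1$ for all $n\in\cU'\cup\cV'$, and $\bu^\top\bz_m\geq1/8$ for all $m\in\cV'$.

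\begin{lemma}
\label{lem:partition}
For every $0<b\leq1$ there are integers $L\geq2$ and $J\geq1$, independent of $D$, with the following property. Suppose that
\[
\den(\cU,\cV)\geq b,\qquad\den(\cU,\cU)\leq D^{-J},\qquad\den(\cV,\cV)\leq D^{-J}.
\]
Then, for every representation of $\cU\cup\cV$, the rectangle $\cU\times\cV$ has a partition into at most $L$ rectangles such that at least half of its edges lie in aligned ones.
\end{lemma}

\begin{proof}
Choose an integer $j$ with $120/\sqrt j\leq b/16$, and let
\[
R=3^{4j^2},\qquad L=4R+1,\qquad\theta=\frac{b}{16(R+3)}.
\]
Choose $J$ such that $D^{-J}\leq\theta^2/(4D)$ and $4D^{-J}(4D)^{2j+1}\leq1$ for all $D\geq2$.

\emph{Step 1: a subspace of bounded dimension.}
Let $\cU^\circ\subset\cU$ and $\cV^\circ\subset\cV$ consist of the nodes with $\|\bz_n\|^2<4D$. By Lemma~\ref{lem:few}, each omits at most a fraction $\theta\leq1/2$ of the nodes. So their internal densities are at most $4D^{-J}$. Let $\bx,\bx'$ be the vectors of two independent uniform nodes of $\cU^\circ$, and let $Z=\bx^\top\bx'$. The odd moment $\E Z^{2j+1}=\|\E\bx^{\otimes(2j+1)}\|^2$ is non-negative. Hence,
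\[
\E|Z|^{2j+1}\leq2\,\E\max(Z,0)^{2j+1}\leq2\big(1+4D^{-J}(4D)^{2j+1}\big)\leq4,
\]
and so $\E Z^{2j}\leq4$. The same argument applies to the vector $\by$ of an independent uniform node of $\cV^\circ$. Let $\bSig$ and $\bPi$ be given by Lemma~\ref{lem:moment} for $\bx$, and let $\bSig'=\E\by\by^\top$. Then
\[
\E\big(\by^\top(\bI-\bPi)\bx\big)^2={\rm tr}\big(\bSig'(\bI-\bPi)\bSig\big)\leq\frac{30}{\sqrt j}.
\]
By Markov's inequality, $|\by^\top(\bI-\bPi)\bx|>1/2$ with probability at most $b/16$. Call an edge $(n,m)\in\cU\times\cV$ \emph{clean} if it lies in $\cU^\circ\times\cV^\circ$ and $\bz_m^\top\bPi\bz_n\geq1/2$. At most $(2\theta+b/16)|\cU||\cV|$ edges are not clean.

\emph{Step 2: a bounded set of directions.}
Let $\cV^*$ be the set of nodes of $\cV$ that lie in at least $b|\cU|/8$ clean edges. At most $(2\theta+3b/16)|\cU||\cV|$ edges lie in $\cU\times(\cV\setminus\cV^*)$. Fix $m\in\cV^*$. Let $\cW\subset\cU^\circ$ be the set of nodes joined to $m$ by a clean edge, and let $\bw$ be the mean of their vectors. Then
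\[
\|\bw\|^2\leq1+4D\den(\cW,\cW)\leq1+\theta^2(8/b)^2\leq4.
\]
Since $\bz_m^\top\bPi\bw\geq1/2$, we get $\|\bPi\bz_m\|\geq1/4$. By the usual volume argument, the unit sphere in the range of $\bPi$ contains points $\bu_1,\ldots,\bu_R$, possibly with repetitions, such that every point of the sphere is within distance $1$ of one of them. Unit vectors at distance at most $1$ have inner product at least $1/2$. Thus, we can partition $\cV^*$ into possibly empty sets $\cV_1,\ldots,\cV_R$ such that $\bu_i^\top\bz_m\geq1/8$ for all $m\in\cV_i$.

\emph{Step 3: the partition.}
Split each $\cU\times\cV_i$ into four rectangles, by splitting both sides according to whether $\bu_i^\top\bz_n\leq1$. The rectangle in which this inequality holds on both sides is aligned. By Lemma~\ref{lem:few}, the other three together contain at most $\theta|\cU||\cV_i|+\theta|\cU||\cV|$ dyads. Adding $\cU\times(\cV\setminus\cV^*)$, we obtain a partition into at most $L$ rectangles. The number of edges outside the aligned ones is at most
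\[
\big((R+3)\theta+3b/16\big)|\cU||\cV|=\frac b4|\cU||\cV|,
\]
which is less than half of the edges.
\end{proof}

We would like to alternate between Lemmas~\ref{lem:partition} and~\ref{lem:boost} for $O(\log D)$ rounds, without losing the density between the two sides. We do this in one step, by maximizing a potential.

\begin{proof}[Proof of Theorem~\ref{thm:triangle}]
Let $b=\beta^2/256$, and take $L$ and $J$ from Lemma~\ref{lem:partition}. Increase $J$, if needed, so that $D^{-J}\leq(\beta/8)^2/(4D)$ for all $D\geq2$. Let
\[
h=\lceil64\log(4D)\rceil,\qquad\gamma=\frac{1}{3h\log_2L}<1.
\]
Since $h=O(\log D)$, there is $\kappa_1>0$, depending only on $\beta$, such that $b^{1/\gamma}\geq D^{-\kappa_1}$. Let $\kappa=2\kappa_1+J$, and suppose for contradiction that $\den(\cS,\cS)$ and $\den(\cT,\cT)$ are both less than $D^{-\kappa}$.

By exchanging $\cS$ and $\cT$, we may assume that at least $\beta|\cS||\cT|/2$ edges $(n,m)\in\cS\times\cT$ satisfy $\|\bz_m\|\geq\|\bz_n\|$. We say that a non-empty rectangle $\cU\times\cV\subset\cS\times\cT$ \emph{has level $\ell$} if $\cU\cup\cV$ has a representation in which
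\[
\|\bz_m\|^2\geq1+(64/63)^\ell\quad\text{for all }m\in\cV.
\]
This property passes to non-empty subrectangles. For a rectangle that has level $\ell\in\{0,\ldots,h\}$, define
\[
\mu(\cU,\cV)=\frac{|\cU||\cV|}{|\cS||\cT|},\qquad
\Psi(\cU,\cV,\ell)=\den(\cU,\cV)\big(\mu(\cU,\cV)L^{3\ell}\big)^\gamma.
\]

\emph{Step 1: a rectangle of level $0$ with $\Psi\geq2b$.}
The nodes of $\cT$ with fewer than $\beta|\cS|/4$ neighbors in $\cS$ account for at most $\beta|\cS||\cT|/4$ edges. By averaging, there are a node $n_0\in\cS$ and a set $\cV_0\subset\cT$ of at least $\beta|\cT|/4$ neighbors of $n_0$, each of which has at least $\beta|\cS|/4$ neighbors in $\cS$ and norm at least $r=\|\bz_{n_0}\|>0$. Let $\bu=\bz_{n_0}/r$. Remove from $\cS$ and from $\cV_0$ the nodes with $\bu^\top\bz_n>1$, and call the remaining sets $\cU$ and $\cV$. By Lemma~\ref{lem:few}, we removed at most $\beta|\cS|/8$ and $\beta|\cT|/8$ nodes respectively. Hence,
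\[
\den(\cU,\cV)\geq\beta/8,\qquad\mu(\cU,\cV)\geq\beta/16.
\]
Every $m\in\cV$ satisfies $1/r<\bu^\top\bz_m\leq1$, and in particular $r>1$. Lemma~\ref{lem:boost} with $v=1/r$ gives a representation of $\cU\cup\cV$ with
\[
\|\tilde\bz_m\|^2-1\geq\frac{r^2-1}{1-r^{-2}}=r^2>1\quad\text{for all }m\in\cV.
\]
So this rectangle has level $0$, and $\Psi(\cU,\cV,0)\geq\beta^2/128=2b$.

\emph{Step 2: the maximizer.}
Now let $(\cU,\cV,\ell)$ maximize $\Psi$ among the finitely many admissible triples. Since $L^{3\ell\gamma}\leq2$, Step 1 gives $\den(\cU,\cV)\mu(\cU,\cV)^\gamma\geq b$. Both factors are at most $1$, so $\den(\cU,\cV)\geq b$ and $\mu(\cU,\cV)\geq D^{-\kappa_1}$. It follows that the internal densities of $\cU$ and $\cV$ are at most $D^{2\kappa_1-\kappa}=D^{-J}$. Since $(64/63)^h\geq e^{h/64}\geq4D$, Lemma~\ref{lem:few} applied to $\cV$ shows that $\ell<h$.

\emph{Step 3: the contradiction.}
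Apply Lemma~\ref{lem:partition} to a representation that witnesses level $\ell$. For the $i$th rectangle of the partition, let $q_i$ be its share of the edges of $\cU\times\cV$, and let $\mu_i$ be its share of the dyads. Let $g_i=1$ if it is aligned, and $g_i=0$ otherwise. By Lemma~\ref{lem:boost} with $v=1/8$, each non-empty rectangle of the partition has level $\ell+g_i\leq h$. The maximality of $\Psi$ gives
\[
\frac{q_i}{\mu_i}\,\mu_i^\gamma L^{3\gamma g_i}\leq1\quad\text{whenever }q_i>0.
\]
Take logarithms, multiply by $q_i$, and sum over these $i$, to obtain
\[
(1-\gamma)\sum_iq_i\log\frac{q_i}{\mu_i}+\gamma\sum_iq_i\log q_i+3\gamma\log L\sum_iq_ig_i\leq0.
\]
The first sum is a KL divergence, so it is non-negative. The second sum is at least $-\log L$, and the third is at least $1/2$. The left-hand side is therefore at least $\frac12\gamma\log L>0$, a contradiction.
\end{proof}

\subsection{Construction of the Sparse Graphs}

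A number field $K$ of degree $k$ is \emph{totally real} if it has $k$ embeddings into $\R$. We denote the images of $\alpha\in K$ by $\alpha^{(1)},\ldots,\alpha^{(k)}$, and call them its \emph{conjugates}. We use two textbook facts about the ring of integers $\cO$ of $K$. The map $\alpha\mapsto(\alpha^{(i)})_{i=1}^k$ identifies $\cO$ with a lattice in $\R^k$ of covolume $|{\rm disc}\,K|^{1/2}$, and
\begin{equation}
\label{eq:norm}
\prod_{i=1}^k|\alpha^{(i)}|\geq1\quad\text{for every non-zero }\alpha\in\cO.
\end{equation}
We also use the following consequence of the existence of infinite class field towers.

\begin{theorem}[\cite{golod,martinet}]
\label{thm:tower}
There is a constant $r_0\geq1$, and there are totally real number fields $K$ of arbitrarily large degree $k$, such that $|{\rm disc}\,K|^{1/2}\leq r_0^k$.
\end{theorem}

Fix such a field. Let $\cO(R)$ be the set of elements of $\cO$ whose conjugates all lie in $[-R,R]$.

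\begin{lemma}
\label{lem:count}
For $R>0$ we have $|\cO(R)|\geq(R/r_0)^k$. For any intervals $I_1,\ldots,I_k$ of length at most $R$, at most $(R+1)^k$ elements $\alpha\in\cO$ satisfy $\alpha^{(i)}\in I_i$ for all $i$.
\end{lemma}

\begin{proof}
By averaging over translations, some translate of $[0,R]^k$ contains at least $(R/r_0)^k$ lattice points. Subtracting one of them from all of them proves the first claim. For the second, cover each interval by at most $R+1$ half-open intervals of length $1$. By (\ref{eq:norm}), each resulting box contains at most one lattice point.
\end{proof}

We fix the following constants, which do not depend on $k$:
\[
B=13000\,r_0^5,\qquad G=\lceil18B^2r_0\rceil,\qquad H=G^2,\qquad\epsilon_0=\frac{1}{64\cdot802\,H^4}.
\]

\begin{definition}
\label{def:graph}
Let $\cX$ and $\cY$ be disjoint copies of $\cO(H)\times\cO(H)\times\cO(4H^2)$. The graph $\bA$ is the bipartite graph that connects $x\in\cX$ and $y\in\cY$ when
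\[
Q(x,y):=x_1y_1+x_2y_2-x_3-y_3=0.
\]
We denote by $E\subset\cX\times\cY$ its set of edges, each listed once, so that $N^2\rho=2|E|$.
\end{definition}

Every choice of $x_1,x_2,y_1,y_2\in\cO(H)$ and $x_3\in\cO(2H^2)$ extends to an edge. Hence, by Lemma~\ref{lem:count},
\begin{equation}
\label{eq:size}
|E|\geq(H^6/r_0^5)^k,\qquad N\leq2(3H)^{2k}(9H^2)^k\leq(162H^4)^k.
\end{equation}
In particular, $N\to\infty$ as $k\to\infty$.

The next lemma is the rigidity property: the cuts of this graph determine most of its edges.

\begin{lemma}
\label{lem:rigid}
If $\bP\in[0,1]^{N\times N}$ and $\cut{\bP-\bA}\leq\epsilon_0\rho$, then
\[
\sum_{(x,y)\in E}(1-p_{x,y})\leq\frac{|E|}{64},\qquad\sum_{n,m}p_{n,m}\leq4|E|.
\]
\end{lemma}

\begin{proof}
The sum of $\bP-\bA$ over any rectangle is at most $2\epsilon_0|E|$ in absolute value. This gives the second claim. Splitting functions $f:\cX\to\R$ and $g:\cY\to\R$ into positive and negative parts, it also gives
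\begin{equation}
\label{eq:test}
\Big|\sum_{x\in\cX}\sum_{y\in\cY}(p_{x,y}-a_{x,y})f(x)g(y)\Big|\leq8\epsilon_0|E|\,\|f\|_\infty\|g\|_\infty.
\end{equation}
Consider the test function
\[
T(x,y)=\frac1k\sum_{i=1}^k\big(Q(x,y)^{(i)}\big)^2.
\]
It vanishes on $E$. By (\ref{eq:norm}) and the AM--GM inequality, it is at least $1$ on the rest of $\cX\times\cY$. Each $Q^{(i)}$ is a sum of four terms $f(x)g(y)$, for which the values $\|f\|_\infty\|g\|_\infty$ add up to at most $10H^2$. So $T$ is a sum of such terms with total at most $100H^4$. By (\ref{eq:test}),
\[
\sum_{(x,y)\in(\cX\times\cY)\setminus E}p_{x,y}\leq\sum_{x\in\cX}\sum_{y\in\cY}(p_{x,y}-a_{x,y})T(x,y)\leq800H^4\epsilon_0|E|.
\]
The sum of $\bP$ over $\cX\times\cY$ is at least $(1-2\epsilon_0)|E|$. Subtracting, its sum over $E$ is at least $(1-802H^4\epsilon_0)|E|=\frac{63}{64}|E|$.
\end{proof}

We now describe the bicliques. Let $\cA=2G+\cO(G)$ be the set of \emph{slopes}. All conjugates of a slope lie in $[G,3G]$. For $\alpha\in\cA$ and $\xi,\nu,\zeta\in\cO$, define
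\begin{equation}
\label{eq:block}
\begin{aligned}
\cS&=\{x\in\cX\mid x_2-\alpha x_1=\xi,\ \ x_3-\nu x_1=\zeta\},\\
\cT&=\{y\in\cY\mid y_1+\alpha y_2=\nu,\ \ \xi y_2-y_3=\zeta\}.
\end{aligned}
\end{equation}
If $\cS\times\cT$ is non-empty, we call it the \emph{block} with parameters $(\alpha,\xi,\nu,\zeta)$. Let
\[
s_-=(G/B)^k,\qquad s_+=(3G)^k,
\]
and call a block \emph{large} if both of its sides have at least $s_-$ nodes. Since $|\cA|\geq(G/r_0)^k$, the choice of $G$ gives
\begin{equation}
\label{eq:many}
s_-\geq2^k,\qquad|\cA|\,(s_-/s_+)^2\geq2^k.
\end{equation}

\begin{lemma}
\label{lem:blocks}
The blocks have the following properties.
\begin{enumerate}
\item For each $\alpha\in\cA$, the blocks of slope $\alpha$ partition $E$.
\item Two distinct nodes on the same side of a block determine its parameters.
\item Each side of a block has at most $s_+$ nodes.
\item For each $\alpha\in\cA$, the blocks of slope $\alpha$ that are not large contain at most $|E|/4$ edges.
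\end{enumerate}
\end{lemma}

\begin{proof}
1. Given $(x,y)\in\cX\times\cY$, let $\xi=x_2-\alpha x_1$ and $\nu=y_1+\alpha y_2$. Then
\[
Q(x,y)=(\xi y_2-y_3)-(x_3-\nu x_1).
\]
So $(x,y)$ is an edge if and only if it lies in a block of slope $\alpha$, and then $\xi,\nu,\zeta$ are determined.

2. A node of $\cS$ is determined by $x_1$. So for distinct $x,x'\in\cS$,
\[
\alpha=\frac{x_2-x_2'}{x_1-x_1'},\qquad\nu=\frac{x_3-x_3'}{x_1-x_1'},
\]
and (\ref{eq:block}) then gives $\xi$ and $\zeta$. Similarly, a node of $\cT$ is determined by $y_2$. For distinct $y,y'\in\cT$ we get $\alpha=-(y_1-y_1')/(y_2-y_2')$ and $\xi=(y_3-y_3')/(y_2-y_2')$, and then $\nu$ and $\zeta$.

3. On $\cS$ we have $x_1=(x_2-\xi)/\alpha$, so each conjugate of $x_1$ lies in a fixed interval of length at most $2H/G=2G$. The same holds for $y_2=(\nu-y_1)/\alpha$ on $\cT$. Now apply Lemma~\ref{lem:count}.

4. For a block of slope $\alpha$ we have $\xi,\nu\in\cO(4GH)$, which leaves at most $(9GH)^{2k}$ choices for this pair. For any dyad $(x,y)$ of the block,
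\[
\zeta-\frac{\nu\xi}{\alpha}=x_3-\frac{\nu}{\alpha}x_2=x_3-\Big(\frac{y_1}{\alpha}+y_2\Big)x_2,
\]
and all conjugates of the right-hand side lie in $[-6H^2,6H^2]$. Given $\xi$ and $\nu$, there are thus at most $(13H^2)^k$ choices for $\zeta$. In total, there are at most $(1053\,G^2H^4)^k$ blocks of slope $\alpha$. A block that is not large has at most $s_-s_+=(3G^2/B)^k$ edges. By (\ref{eq:size}), these blocks together contain at most
\[
\Big(\frac{3159\,H^6}{B}\Big)^k\leq\Big(\frac{H^6}{4r_0^5}\Big)^k\leq\frac{|E|}{4}
\]
edges.
\end{proof}

\subsection{Proof That Standard Decoders Need Polynomial Dimension}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the graphs of Definition~\ref{def:graph}, with $k$ large.

\emph{Part 1.}
View $K$ as a subfield of $\R$ through one embedding. Choose $\tau>0$ smaller than all non-zero values of $Q(x,y)^2$. The function $Q$ is the inner product of $(x_1,x_2,x_3,1)$ and $(y_1,y_2,-1,-y_3)$. So $Q^2$ is an inner product in the $10$-dimensional space of symmetric $4\times4$ matrices, and there are $\bu_x,\bv_y\in\R^{11}$ with $\bu_x^\top\bv_y=2\tau-Q(x,y)^2$. Define inclusive and exclusive features in $\R^{12}$ by
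\[
\mathbf{t}_x=\Big(\frac{\bu_x}{\sqrt2},0\Big),\quad
\mathbf{s}_x=\Big(\frac{\bu_x}{\sqrt2},\sqrt\tau\Big),\quad
\mathbf{t}_y=\Big(\frac{\bv_y}{\sqrt2},0\Big),\quad
\mathbf{s}_y=\Big(-\frac{\bv_y}{\sqrt2},\sqrt\tau\Big).
\]
The Lorentz score is $-\tau$ within each side, and $\tau-Q(x,y)^2$ between the sides. It is positive on the edges and negative elsewhere. When the features are scaled up, the graph decoded with any saturating link converges to $\bA$.

\emph{Part 2.}
It is enough to treat a random $\bP$. Apply Lemma~\ref{lem:rigid} to $\E\bP$. By Markov's inequality, each of the bounds
\begin{equation}
\label{eq:realization}
\sum_{(x,y)\in E}(1-p_{x,y})\leq\frac{|E|}{16},\qquad\sum_{n,m}p_{n,m}\leq16|E|
\end{equation}
fails with probability at most $1/4$. Fix a realization that satisfies both, and let $\Gamma$ be the set of dyads of distinct nodes with $p_{n,m}>1/2$. By (\ref{eq:realization}),
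\[
|E\setminus\Gamma|\leq|E|/8,\qquad|\Gamma|\leq32|E|.
\]
By Lemma~\ref{lem:dot}, $\Gamma$ is the off-diagonal part of a dot product graph of dimension $D+2$. Let $\kappa$ be the constant of Theorem~\ref{thm:triangle} for $\beta=1/2$, and let $\eta=(D+2)^{-\kappa}$. We claim that
\begin{equation}
\label{eq:eta}
\eta\leq128\cdot2^{-k}.
\end{equation}
By (\ref{eq:many}), we may assume that $\eta\geq2/s_-$.

Call a block \emph{good} if it is large and at least half of its dyads are in $\Gamma$. Fix a slope. The blocks with more than half of their dyads outside $\Gamma$ contain at most $2|E\setminus\Gamma|\leq|E|/4$ edges. By Lemma~\ref{lem:blocks}, the good blocks of this slope therefore contain at least $|E|/2$ edges, and each contains at most $s_+^2$. Summing over the slopes, there are at least $|\cA||E|/(2s_+^2)$ good blocks.

By Theorem~\ref{thm:triangle}, each good block has a side $\cW$ with $\den(\cW,\cW)\geq\eta$. After removing the diagonal, this side contains at least
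\[
\eta|\cW|^2-|\cW|\geq\frac{\eta}{2}|\cW|^2\geq\frac{\eta}{2}s_-^2
\]
dyads of $\Gamma$. By Part 2 of Lemma~\ref{lem:blocks}, no such dyad is counted for two different blocks. Hence, by (\ref{eq:many}),
\[
32|E|\geq|\Gamma|\geq\frac{|\cA||E|}{2s_+^2}\cdot\frac{\eta s_-^2}{2}\geq\frac{2^k\eta|E|}{4},
\]
which proves (\ref{eq:eta}).

We conclude that $D+2\geq2^{(k-7)/\kappa}$, while $N\leq(162H^4)^k$ by (\ref{eq:size}). For $c=1/(2\kappa\log_2(162H^4))$ and all large enough $k$, this gives $D\geq N^c$.
\end{proof}

\subsection{Proof of the Universality of Lorentz Decoders on Sparse Graphs}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
For a symmetric score matrix $\mathbf{W}$, let $\bP$ be the graph decoded with the logistic link, and consider the negative log likelihood
\[
\mathcal{L}(\mathbf{W})=\sum_{n\neq m}\big(\log(1+e^{w_{n,m}})-a_{n,m}w_{n,m}\big)\geq0.
\]
We start from the constant score $\log\rho<0$, which uses one exclusive community and has $\mathcal{L}\leq N^2\rho\log(e/\rho)$.

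Suppose that the current scores satisfy $\Delta:=N^2\cut{\bP-\bA}>\epsilon\rho N^2$. Choose a rectangle $\cU\times\cV$ and a sign such that
\[
\mathbf{R}=\pm\tfrac12\big(\mathbf{1}_{\cU}\mathbf{1}_{\cV}^\top+\mathbf{1}_{\cV}\mathbf{1}_{\cU}^\top\big)
\]
satisfies $\sum_{n\neq m}(a_{n,m}-p_{n,m})r_{n,m}=\Delta$. Let $\delta=\epsilon/4$. For $|s|\leq1/4$, the second derivative of $t\mapsto\log(1+e^t)$ at $t+s$ is at most $\sigma(t+s)\leq2\sigma(t)$. Also, $\sum p_{n,m}\leq\rho N^2+\Delta\leq2\Delta/\epsilon$. Since $|r_{n,m}|\leq1$, Taylor's theorem gives
\[
\mathcal{L}(\mathbf{W}+\delta\mathbf{R})-\mathcal{L}(\mathbf{W})\leq-\delta\Delta+\delta^2\sum_{n,m}p_{n,m}\leq-\frac{\delta\Delta}{2}\leq-\frac{\epsilon^2\rho N^2}{8}.
\]
So after at most $8\log(e/\rho)/\epsilon^2$ updates $\mathbf{W}\leftarrow\mathbf{W}+\delta\mathbf{R}$, the relative cut error is at most $\epsilon$. Each update adds one inclusive and one exclusive community, because
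\[
2(\bu\bv^\top+\bv\bu^\top)=(\bu+\bv)(\bu+\bv)^\top-(\bu-\bv)(\bu-\bv)^\top.\qedhere
\]
\end{proof}

\subsection{Proof of the Universality of Standard Decoders on Dense Graphs}

Between two disjoint sets of nodes, any matrix of low rank is a matrix of Euclidean inner products. We first approximate the edges between two such sets, and then combine these approximations along a binary tree.

\begin{lemma}
\label{lem:bipartite}
Let $0<\delta\leq1$, and let $\cB=\cX\cup\cY$ be a union of two disjoint non-empty node sets of a graph $\bA$. There is a matrix $\bM\in\R^{\cX\times\cY}$ of rank at most $20/\delta^2$, with no zero entries, such that for all $\cU\subset\cX$ and $\cV\subset\cY$,
\[
\Big|\sum_{n\in\cU}\sum_{m\in\cV}\big(\mathbf{1}[M_{n,m}>0]-a_{n,m}\big)\Big|\leq2\delta|\cB|^2.
\]
\end{lemma}

\begin{proof}
Let $r=\lceil\delta^{-2}\rceil\leq2/\delta^2$, and let $\rho$ be the density of the graph induced on $\cB$. If $|\cX|\leq r$, take $M_{n,m}=2a_{n,m}-1$. If $\rho\leq\delta$, take $M_{n,m}=-1$.

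Otherwise, apply Theorem~\ref{thm:sparse} to the induced graph with $\epsilon=\delta/\rho$. Since $\rho^2\log(e/\rho)\leq1$, we get a score matrix $\mathbf{W}$ of rank at most $18/\delta^2$ such that the sum of $\sigma(w_{n,m})-a_{n,m}$ over any rectangle in $\cX\times\cY$ is at most $\delta|\cB|^2$ in absolute value.

Partition $\cX$ into $r$ classes of size at most $2|\cX|/r$, and denote by $i(n)$ the class of $n$. Let $g_{i,m}$, for $i\in[r]$ and $m\in\cY$, be independent standard logistic random variables, and define $M_{n,m}=w_{n,m}+g_{i(n),m}$. This matrix has rank at most $20/\delta^2$, and almost surely has no zero entries. Moreover, $\Pr(M_{n,m}>0)=\sigma(w_{n,m})$.

The number of positive entries in a fixed rectangle is a sum of independent variables, one for each pair $(i,m)$. The squares of their ranges add up to at most $2|\cX|^2|\cY|/r\leq|\cB|^3/r$. By Hoeffding's inequality, this number deviates from its mean by more than $\delta|\cB|^2$ with probability at most $2e^{-2|\cB|}$. There are at most $2^{|\cB|}$ rectangles, so some realization has no such deviation.
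\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
\emph{Part 1.}
We obtain error $105\epsilon$ in dimension at most $69/\epsilon^2$, which suffices after rescaling $\epsilon$. Let $h=\lceil\log_2(1/\epsilon)\rceil$. Starting from $[N]$ at depth $0$, split every set of depth $\ell<h$ that has at least two nodes into two sets of depth $\ell+1$, as evenly as possible. There are at most $2^\ell$ sets of depth $\ell$, and those with at least two nodes have size at most $2N/2^\ell$.

For each split $\cB=\cX\cup\cY$ of a set of depth $\ell$, apply Lemma~\ref{lem:bipartite} with $\delta_\ell=2^{3\ell/4}\epsilon\leq1$. Factor the resulting matrix as $M^{\cB}_{n,m}=(\bz_n^{\cB})^\top\bz_m^{\cB}$ for $n\in\cX$ and $m\in\cY$, in dimension at most $20/\delta_\ell^2$. Set $\bz_n^{\cB}=0$ for $n\notin\cB$. For a parameter $\lambda>0$, let $\bz_n$ be the concatenation of the vectors $\lambda^{{\rm depth}(\cB)}\bz_n^{\cB}$ over all splits. Its dimension is at most
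\[
\sum_{\ell\geq0}2^\ell\cdot\frac{20}{\delta_\ell^2}=\frac{20}{\epsilon^2}\sum_{\ell\geq0}2^{-\ell/2}\leq\frac{69}{\epsilon^2}.
\]

Suppose that $n\in\cX$ and $m\in\cY$ are separated by the split of a set $\cB$ of depth $\ell$. No deeper set contains both. So $\bz_n^\top\bz_m$ is a polynomial in $\lambda$ with leading term $\lambda^{2\ell}M^{\cB}_{n,m}$. Fix $\lambda$ so large that all these polynomials have the sign of their leading term. Then perturb the vectors slightly, so that all inner products are non-zero, and normalize them. These operations preserve the signs of the separated pairs.

The dyads of distinct nodes that are never separated lie within the sets of depth $h$, and there are at most $4N^2/2^h\leq4\epsilon N^2$ of them. Any rectangle meets each $\cX\times\cY$ and each $\cY\times\cX$ in a rectangle. Therefore,
\[
\cut{\mathbf{H}-\bA}\leq4\epsilon+\sum_{\ell<h}2^\ell\cdot4\delta_\ell\cdot\frac{4}{4^{\ell}}\leq4\epsilon+16\epsilon\sum_{\ell\geq0}2^{-\ell/4}\leq105\epsilon.
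\]

\emph{Part 2.}
Let $q=\lfloor(460\epsilon)^{-2}\rfloor$, and consider the $2^{q^2}-1$ non-empty bipartite graphs on two fixed sides of size $q$. Suppose that $\bP$ has cut error at most $\epsilon$ for one of them, and let $\mathbf{X}$ be the $q\times q$ block of $\bP-\bA$ between the sides, with rows $\bx_n^\top$. By Khintchine's inequality,
\[
\frac{1}{\sqrt{2q}}\sum_{n,m}|x_{n,m}|\leq\frac1{\sqrt2}\sum_n\|\bx_n\|\leq\max_{\bu,\bv\in\{\pm1\}^q}\bu^\top\mathbf{X}\bv\leq4(2q)^2\epsilon.
\]
So $\sum|x_{n,m}|\leq q^2/20$, and rounding $\bP$ at $1/2$ recovers all but at most $q^2/10$ entries of this block of $\bA$. The rounded block is the sign pattern of a matrix without zero entries, of rank at most $D+3$ in the standard case (by Lemma~\ref{lem:dot}), and at most $2C+1$ in the Lorentz case.

Warren's theorem \cite{warren} states that $M$ real polynomials of degree at most $2$ in $v\leq M$ variables have at most $(8eM/v)^v$ sign patterns without zeros. Hence, for $r\leq q/2$, the $q\times q$ matrices of rank at most $r$ have at most $(4eq/r)^{2qr}$ such patterns. Each pattern is within Hamming distance $q^2/10$ of at most $2^{0.47q^2}$ graphs. If rank $r\leq q/2$ suffices for all of the graphs, then
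\[
2^{q^2}-1\leq2^{0.47q^2}(4eq/r)^{2qr}.
\]
For large $q$, this forces $r=\Omega(q)=\Omega(\epsilon^{-2})$.
\end{proof}

\section{Extended Related Work}
\label{app:related}

\subsection{Indefinite Decoders}

Indefinite bilinear scores appear in the eigenmodel of Hoff \cite{hoff07}, in weighted inner product similarities \cite{kim}, in attract-repel embeddings \cite{peysakhovich}, and in the model of Chanpuriya et al.\ \cite{chanpuriya23}, which applies a logistic link to a difference of two community terms. The formulation of expressivity as uniform approximation in a cut metric is taken from \cite{pieclam}. Theorem~\ref{thm:dense} does not contradict the non-universality of BigClam proved there, which concerns a fixed link with unbounded log probabilities (compare Remark~\ref{rem:log}).

\subsection{Lower Bounds on the Embedding Dimension}

The least dimension of an exact representation by distances or by dot products is known as the sphericity \cite{maehara} or the dot product dimension \cite{fiduccia} of a graph. Both are linear in $N$ for balanced complete bipartite graphs \cite{fiduccia,bilu}. Exact reconstruction by inner product decoders is also studied in \cite{lee}. These bounds do not address approximation, and by Theorem~\ref{thm:dense}, no family of graphs of density bounded below can give a growing lower bound at a constant error.

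Seshadhri et al.\ \cite{seshadhri} showed that a dot product with a truncated linear link needs a high dimension to generate sparse graphs with many triangles. Chanpuriya et al.\ \cite{chanpuriya20} showed that this obstruction disappears when each node has two vectors, one for each endpoint of a dyad. In the same setting of two vectors per node, Nakis et al.\ \cite{nakis} showed that distance decoders need no more dimensions than bilinear ones. Theorem~\ref{thm:main} shows that, with one vector per node, this fails even for approximate reconstruction.

\subsection{Weak Regularity}

The weak regularity lemma \cite{fk} approximates any graph in cut error by a signed sum of $O(\epsilon^{-2})$ rectangles. Part 1 of Theorem~\ref{thm:dense} is a version in which the approximant is a geometric graph. For relative cut error, the intersecting community graphs of \cite{icg} use a number of communities that grows polynomially as the density decreases. The bound of \cite{kouchly} does not depend on the density, but is for a weighted cut metric in which the approximant may be dense. The proof of Theorem~\ref{thm:sparse} follows the boosting view of regularity \cite{ttv} and the relative entropy analysis of multiplicative weights \cite{hardt}, and we claim no novelty for its method.

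\subsection{Origins of the Tools in the Lower Bound}

The use of incidence graphs over totally real number fields is due to Goh and Hatami \cite{goh}, who showed that point-line incidence over grids of algebraic integers can have constant randomized communication cost; see also the account in \cite[Section 6]{adibelli}. The test function in Lemma~\ref{lem:rigid} is an instance of their idea. What we add to it is the family of biclique partitions in Lemma~\ref{lem:blocks}, and its combination with Theorem~\ref{thm:triangle}.

In the proof of Theorem~\ref{thm:triangle}, Lemma~\ref{lem:moment} is an anisotropic relative of the Welch bound \cite{welch}. Removing a common component from a spherical code is a known technique \cite{balla}, and the boost in Lemma~\ref{lem:boost} plays that role here. Maximizing a density multiplied by a small power of the size is a standard way to organize density increments, used for example in \cite{kelley}.

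\end{document}
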